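\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Replay}{\texttt{DP-Replay}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Beyond Matrix Mechanisms: Optimal Regret for\\ High-Dimensional Private Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
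\maketitle

\begin{abstract}
DP-FTRL, the algorithm behind private training with correlated noise, was designed for differentially private (DP) online convex optimization. Over $T$ rounds in dimension $d$ its regret is $\tilde O(\sqrt T+d^{1/4}\sqrt{T/\eps})$. Much work has gone into reducing its noise through better matrix mechanisms and privacy amplification, but it has remained open whether these exponents are the right ones.

We show that against an oblivious adversary they are not. Our algorithm, \Replay{}, has expected regret $\tilde O(\sqrt T+(dT/\eps^2)^{1/3})$ for all convex Lipschitz losses, in every dimension. We prove that this is optimal up to logarithmic factors whenever $d\ge\eps T$ and the bound is below the trivial $O(T)$. For $d=T$ and constant $\eps$, the minimax regret is therefore $\tilde\Theta(T^{2/3})$, while DP-FTRL has regret $\Omega(T^{3/4})$ with every encoder matrix. The algorithm follows each gradient step with a short run of Langevin dynamics on the past losses. The main tool is a Wasserstein potential which shows that the cost of this noise does not accumulate over time.
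\end{abstract}

\section{Introduction}

In private online convex optimization (OCO) \cite{JKT12}, a learner publishes a model in every round and then suffers a convex loss contributed by one individual. The whole sequence of models must be differentially private, and its total loss should be close to that of the best fixed model. The standard solution is DP-FTRL (DP Follow-The-Regularized-Leader) \cite{ST13,Kairouz21}, which computes the models from noisy prefix sums of the gradients. Its regret is $\tilde O(\sqrt T+d^{1/4}\sqrt{T/\eps})$.

DP-FTRL has since become a practical training method, and its noise has been refined repeatedly. Matrix mechanisms optimize the correlations of the noise across rounds \cite{Denisov22}. Choquette-Choo, Ganesh, Steinke and Thakurta \cite{MMCC} showed how to combine general matrix mechanisms with amplification by sampling, and tighter accountants followed \cite{NearExact,DG26,SK26}. The discussion in \cite{MMCC} asks which noise is optimal, and points out that the objective optimized in this literature is a proxy for utility. Behind these questions lies a more basic one: what is the best utility that any private learner can achieve on the problem DP-FTRL was built for?

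For linear losses, noisy prefix sums give the near-optimal regret $\tilde O(\sqrt T+\sqrt d/\eps)$ \cite{AS17}. For general convex losses there has been a polynomial gap. Learners that rarely change their model \cite{AFKT23a,AKST23,AKLT24} reach $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3})$, but this improves on DP-FTRL only when $d\ll(\eps T)^{2/3}$. In higher dimension, we know of no improvement to the $d^{1/4}\sqrt T$ dependence since 2013.

\begin{center}
\textit{We give a private learner whose regret is polynomially smaller than that of DP-FTRL,\\ and we prove that in high dimension no private learner does better.}
\end{center}

\subsection{Our contributions}

\mypar{A potential for noisy online learning (Sec.~\ref{sec:potential}, Thm.~\ref{thm:potential})}
The usual regret analysis charges every round for the norm of the noise in the model. We instead track a functional of the model's \emph{distribution}. A gradient step raises this functional by the loss just incurred, up to the usual stability term. A Langevin step on the past losses does not lower it, up to discretization error. The noise is then paid for once, through an entropy term. The Langevin dynamics does not need to mix.

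\mypar{Improved regret via \Replay{} (Sec.~\ref{sec:alg})}
Our main result is the following.

\begin{thm}\label{thm:upper}
For all $d\ge1$, $T\ge2$ and $\rho>0$ there is a $\rho$-zCDP learner with
\[
\Reg_T\le100\left(\sqrt T+\Big(\frac{dT\ln(eT)}{\rho}\Big)^{1/3}\right).
\]
In particular, for $\eps\le1$ and $\delta\le1/2$ there is an $(\eps,\delta)$-DP learner with
\[
\Reg_T=O\left(\sqrt T+\Big(\frac{dT\ln T\ln(1/\delta)}{\eps^2}\Big)^{1/3}\right).
\]
\end{thm}

Write $\beta=\sqrt d/(\eps T)$, so that learning is possible only when $\beta\lesssim1$. The average cost of privacy per round drops from $\beta^{1/2}$ for DP-FTRL to $\beta^{2/3}$. It is also smaller than that of \cite{AKLT24} by a factor $d^{1/6}$.

\mypar{Optimality (Sec.~\ref{sec:lower})}
The exponent $2/3$ cannot be improved.

\begin{thm}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that the following holds. For $d\ge d_0$, $0<\eps\le1$ and $\delta\le\eps/d^2$, every $(\eps,\delta)$-DP learner on the unit ball of $\R^d$ has
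\[
\Reg_T\ge\frac{c}{\ln^{12}d}\,\min\left\{T,\ \Big(\frac{dT}{\eps^2}\Big)^{1/3},\ \frac{d^{2/3}}{\eps}\right\}.
\]
\end{thm}

If $d\ge\eps T$, the third term is at least the second. In that regime the two theorems determine the minimax regret up to logarithmic factors:
\[
\tilde\Theta\big(\min\{T,(dT/\eps^2)^{1/3}\}\big).
\]
Theorem~\ref{thm:upper} is also tight for $d\le\eps^2\sqrt T$, where it matches the non-private rate $\sqrt T$ up to logarithms. We do not close the gap for $\eps^2\sqrt T\ll d\ll\eps T$. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & Cost of privacy & Regret at $d=T$, $\eps=1$\\
\midrule
DP-FTRL \cite{ST13,Kairouz21} & $d^{1/4}T^{1/2}/\eps^{1/2}$ & $T^{3/4}$\\
Lazy learners \cite{AKLT24} & $d^{1/2}T^{1/3}/\eps^{2/3}$ & $T^{5/6}$\\
\textbf{\Replay{} (Thm.~\ref{thm:upper})} & $d^{1/3}T^{1/3}/\eps^{2/3}$ & $T^{2/3}$\\
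\midrule
Offline lower bound \cite{BST14,BFTT19} & $d^{1/2}/\eps$ & $T^{1/2}$\\
\textbf{Lower bound for $d\ge\eps T$ (Thm.~\ref{thm:lower})} & $d^{1/3}T^{1/3}/\eps^{2/3}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{The term added to $\sqrt T$ in the regret for convex Lipschitz losses and an oblivious adversary. Logarithmic factors are omitted, and all bounds are capped at $T$.}
\label{tab}
\end{table}

\subsection{Problem Definition}

\mypar{Online convex optimization}
Let $\calX$ be a nonempty closed convex subset of the Euclidean unit ball in $\R^d$, and let $\Pi$ be the projection onto $\calX$. The losses $f_1,\dots,f_T:\calX\to\R$ are convex and $1$-Lipschitz. Other radii and Lipschitz constants follow by scaling. The learner chooses $w_t\in\calX$ knowing $f_1,\dots,f_{t-1}$. Its regret is
\[
\Reg_T=\sup_{f_1,\dots,f_T}\left\{\E\sum_{t=1}^Tf_t(w_t)-\min_{u\in\calX}\sum_{t=1}^Tf_t(u)\right\}.
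\]

\mypar{Privacy}
Two loss sequences are adjacent if they differ in one round. The learner is $(\eps,\delta)$-DP if the laws $P,P'$ of $(w_1,\dots,w_T)$ on adjacent sequences satisfy $P(E)\le e^\eps P'(E)+\delta$ for every event $E$. The zero-out adjacency used in \cite{Kairouz21,MMCC} is equivalent to this one up to constant factors in $\eps\le1$ and $\delta$.

\mypar{Adaptivity}
The losses are arbitrary but fixed in advance, that is, the adversary is \emph{oblivious}. This is also the setting of the lazy-learner bounds above. Our regret analysis needs this assumption.

\mypar{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector onto a subspace $E$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\section{Background and Related Works}

\subsection{R\'enyi Divergence and Wasserstein Distance}

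A mechanism is $\rho$-zCDP if its output laws on adjacent inputs have R\'enyi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. We use the following facts from \cite{BS16}. R\'enyi divergence does not increase under post-processing. Uniform bounds on it add under adaptive composition. Two Gaussians with covariance $\sigma^2\Id$ and means at distance $b$ have $D_\alpha=\alpha b^2/(2\sigma^2)$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

For laws $\mu,\nu$ on $\R^d$ with finite second moments, $W_2^2(\mu,\nu)$ is the least value of $\E\|x-y\|^2$ over couplings of $x\sim\mu$ and $y\sim\nu$. Let $h$ denote differential entropy, and let $\calP$ be the set of laws with finite second moment and finite entropy. We need one published inequality. It is the integrated evolution variational inequality of the heat flow \cite{AGS08}.

\begin{lem}[{\cite[Lemma 5]{DMM19}}]\label{lem:heat}
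Let $\mu$ have finite second moment, let $\nu\in\calP$, and let $\mu^+=\mu*N(0,\sigma^2\Id)$ with $\sigma>0$. Then
\[
W_2^2(\mu^+,\nu)\le W_2^2(\mu,\nu)+\sigma^2\big(h(\mu^+)-h(\nu)\big).
\]
\end{lem}

\subsection{Matrix Mechanisms}

Let $\mathbf A$ be the lower-triangular all-ones matrix. Let the encoder $\mathbf C$ be invertible and lower triangular, with columns of norm at most $1$. Stack the subgradients as the rows of $\mathbf g$, and let $\mathbf z$ have i.i.d.\ $N(0,\sigma^2)$ entries. On the unit ball, DP-FTRL plays $w_1=0$ and
\[
w_{t+1}=\Pi\big(-\eta\,[\mathbf A(\mathbf g+\mathbf C^{-1}\mathbf z)]_t\big).
\]
Its privacy calibration takes $\sigma\gtrsim1/\eps$. The next observation shows that its known regret bound is tight, whatever the encoder.

\begin{prop}\label{prop:ftrl}
For $T\ge2$ and every $\mathbf C$ and $\eta>0$, this learner has $\Reg_T\gtrsim\min\{T,(\sigma\sqrt d\,T)^{1/2}\}$.
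\end{prop}
\begin{proof}
First take $f_t(x)=\|x\|$. Given the first $t-1$ rows of $\mathbf z$, the vector projected to obtain $w_{t+1}$ is Gaussian with covariance $(\eta\sigma/\mathbf C_{tt})^2\Id\succeq\eta^2\sigma^2\Id$. So the regret is $\gtrsim T\min\{1,\eta\sigma\sqrt d\}$.

Next take $f_t(x)=-\ip ux$ for a unit vector $u$. The noise is symmetric and $\Pi$ is odd and nonexpansive, so $\E\ip u{w_{t+1}}\le\min\{1,\eta t\}$. So the regret is $\gtrsim\min\{T,1/\eta\}$. The larger of the two bounds gives the claim.
\end{proof}

\subsection{Related Techniques}

The closest earlier algorithms are the lazy learners of \cite{AKST23,AKLT24}, which hold a sample from a Gibbs distribution and rarely replace it. Asi et al.\ \cite{AFKT23b} obtained regret $\tilde O((dT/\eps^2)^{1/3})$ for smooth losses in the realizable setting. We assume neither smoothness nor realizability.

Random walks were used to track Gibbs distributions in non-private online learning in \cite{NR10}, and Langevin dynamics is a known tool in offline private optimization \cite{GTU23}. Our potential combines the dual-ascent view of online learning \cite{SS07} with the Wasserstein analysis of Langevin steps \cite{Bernton18,DMM19}. Our privacy proof is an instance of amplification by iteration \cite{FMTT18,AT22}.

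The lower bound uses fingerprinting \cite{BUV14} in its score form \cite{KMS22,CWZ23}, and the elliptical potential argument from linear bandits \cite{APS11}. Losses that penalize noise in hidden directions appear in the oracle lower bounds of \cite{BJLLS19,MN25}.

\section{A Potential for Noisy Online Learning}\label{sec:potential}

Fix a learning rate $\eta>0$ and a temperature $\tau>0$. Let $G:\R^d\to\R$ be convex and Lipschitz; it will be the sum of the past losses. Define
\[
\Psi_G(x)=G(x)+\frac{\|x\|^2}{\eta},\qquad F_G(\nu)=\E_\nu\Psi_G-\tau h(\nu),
\]
and, for $\mu$ with finite second moment,
\begin{equation}\label{eq:potential}
\Phi_G(\mu)=\inf_{\nu\in\calP}\left\{F_G(\nu)-\frac{W_2^2(\mu,\nu)}{2\eta}\right\}.
\end{equation}
This is finite, because $W_2^2(\mu,\nu)\le\frac32\E_\nu\|x\|^2+3\E_\mu\|x\|^2$ and entropy grows at most logarithmically in the second moment. One can read $\nu$ as a randomized comparator and $F_G(\nu)$ as its regularized loss. We write
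\[
\prox_{\gamma\Psi}(y)=\arg\min_x\Big\{\Psi(x)+\frac{\|x-y\|^2}{2\gamma}\Big\}.
\]

\begin{thm}\label{thm:potential}
Let $G$ be convex and $\Lambda$-Lipschitz, and let $x\sim\mu$ have finite second moment.
\begin{enumerate}
\item[(a)] \emph{(Gradient step.)} Let $\ell$ be convex and $b$-Lipschitz, with a measurable choice of subgradient $\nabla\ell$. The law $\mu^+$ of $x-\eta\nabla\ell(x)$ satisfies
\[
\Phi_{G+\ell}(\mu^+)\ge\Phi_G(\mu)+\E_\mu\ell-\eta b^2/2.
\]
\item[(b)] \emph{(Replay step.)} Let $\gamma>0$ and $\sigma^2=2\gamma\tau/(1+2\gamma/\eta)$, and let $z\sim N(0,\Id)$ be independent of $x$. The law $\mu^+$ of $\prox_{\gamma\Psi_G}(x)+\sigma z$ satisfies
\[
\Phi_G(\mu^+)\ge\Phi_G(\mu)-\frac\gamma\eta\,\zeta,\qquad\text{where }\zeta=\Lambda\sigma\sqrt d+\frac{\sigma^2d}\eta.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) By convexity, for every $y$,
\[
\|x-\eta\nabla\ell(x)-y\|^2\le\|x-y\|^2+2\eta\big(\ell(y)-\ell(x)\big)+\eta^2b^2.
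\]
Integrating over an optimal coupling of $\mu$ and $\nu$ gives
\[
\frac{W_2^2(\mu^+,\nu)}{2\eta}\le\frac{W_2^2(\mu,\nu)}{2\eta}+\E_\nu\ell-\E_\mu\ell+\frac{\eta b^2}2.
\]
Subtract this from $F_{G+\ell}(\nu)=F_G(\nu)+\E_\nu\ell$ and take the infimum over $\nu$.

(b) We drop the subscript $G$. Let $\tilde x=\prox_{\gamma\Psi}(x)$, with law $\tilde\mu$. The function that $\tilde x$ minimizes is $(1/\gamma+2/\eta)$-strongly convex, so for every $y$,
\[
(1+2\gamma/\eta)\|\tilde x-y\|^2\le\|x-y\|^2+2\gamma\big(\Psi(y)-\Psi(\tilde x)\big).
\]
Integrating over an optimal coupling of $\mu$ and $\nu$ gives
\[
(1+2\gamma/\eta)W_2^2(\tilde\mu,\nu)\le W_2^2(\mu,\nu)+2\gamma\big(\E_\nu\Psi-\E_{\tilde\mu}\Psi\big).
\]
The noise is centered and $G$ is $\Lambda$-Lipschitz, so $\E_{\mu^+}\Psi\le\E_{\tilde\mu}\Psi+\zeta$. Apply Lemma~\ref{lem:heat} to $\tilde\mu$ and multiply it by $1+2\gamma/\eta$. By the choice of $\sigma$ we obtain
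\begin{equation}\label{eq:evi}
(1+2\gamma/\eta)W_2^2(\mu^+,\nu)\le W_2^2(\mu,\nu)+2\gamma\big(F(\nu)-F(\mu^+)\big)+2\gamma\zeta.
\end{equation}

We now use the definition \eqref{eq:potential} of $\Phi(\mu)$ twice. With the comparator $\nu$ it gives
\[
0\le W_2^2(\mu,\nu)\le2\eta\big(F(\nu)-\Phi(\mu)\big).
\]
The law $\mu^+$ is a Gaussian convolution, so it lies in $\calP$ and is itself a valid comparator. This gives $F(\mu^+)\ge\Phi(\mu)$. Substituting both bounds in \eqref{eq:evi},
\[
(1+2\gamma/\eta)W_2^2(\mu^+,\nu)\le2\eta(1+\gamma/\eta)\big(F(\nu)-\Phi(\mu)\big)+2\gamma\zeta.
\]
Both terms on the right are non-negative, so $W_2^2(\mu^+,\nu)\le2\eta(F(\nu)-\Phi(\mu))+2\gamma\zeta$. Rearrange and take the infimum over $\nu$.
\end{proof}

Since $\zeta\to0$ as $\gamma\to0$, replay can inject any prescribed amount of noise while lowering the potential by an arbitrarily small amount. The limit on replay comes from privacy, because replay reads the old losses again.

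\section{Privacy and Regret Analysis of \Replay{}}\label{sec:alg}

We first remove the constraint set. For $x\in\R^d$ let
\[
\tilde f_t(x)=\min_{y\in\calX}\{f_t(y)+\|x-y\|\}+\dist(x,\calX).
\]
The first term is a convex $1$-Lipschitz extension of $f_t$. Hence $\tilde f_t$ is convex and $2$-Lipschitz, equals $f_t$ on $\calX$, and satisfies $f_t(\Pi x)\le\tilde f_t(x)$ for all $x$. We fix a measurable choice of subgradient for each such function.

\begin{algorithm}[h]
\caption{\Replay{}$(B,\eta,\gamma,\sigma,n)$}\label{alg}
\begin{algorithmic}[1]
\State Split the rounds into $K=\lceil T/B\rceil$ consecutive blocks of at most $B$ rounds. Set $x_1=0$ and $G_0=0$.
\For{$k=1,\dots,K$}
\State Play $\Pi x_k$ in every round of block $k$.
\State $\ell_k\gets\sum_{t\in\text{block }k}\tilde f_t$ and $G_k\gets G_{k-1}+\ell_k$.
\State $y_0\gets x_k-\eta\sum_{t\in\text{block }k}\nabla\tilde f_t(x_k)$. \Comment{Gradient step on the new losses.}
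\For{$i=1,\dots,n$}
\State $y_i\gets\prox_{\gamma\Psi_{G_k}}(y_{i-1})+\sigma z_i$, with fresh $z_i\sim N(0,\Id)$. \Comment{Replay of all losses so far.}
\EndFor
\State $x_{k+1}\gets y_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

The learner is Algorithm~\ref{alg}. Like a matrix mechanism, it cancels the noise that it added earlier. A matrix mechanism does this on a schedule fixed in advance, equally in all directions. Replay does it fastest in the directions where the past losses are most curved.

Each loss is used once with weight $\eta$, in a gradient step, and up to $K$ times with weight $n\gamma$, in replays. We balance the two privacy costs by taking $n\gamma=\eta/\sqrt K$. Specifically, let $Q=d\ln(eT)/\rho$. If $Q\ge T^2$, playing a fixed point has regret at most $2T\le2(QT)^{1/3}$, and Theorem~\ref{thm:upper} holds. So assume $Q<T^2$ and set
\begin{equation}\label{eq:params}
B=\big\lceil(Q^2/T)^{1/3}\big\rceil,\quad\eta=\frac1{\sqrt{BT}},\quad n=T^2,\quad\gamma=\frac\eta{n\sqrt K},\quad\tau=\frac{32\eta\sqrt K}\rho,\quad\sigma^2=\frac{2\gamma\tau}{1+2\gamma/\eta}.
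\end{equation}
Then $B\le T$, $K\le2T/B$ and $\gamma\le\eta/4$. It follows that
\begin{equation}\label{eq:facts}
Q\sqrt K\le\sqrt2\,BT,\qquad\eta^2Q\le1,\qquad\frac{32\eta^2}\rho\le n\sigma^2\le\frac{64\eta^2}\rho.
\end{equation}

\subsection{Privacy}

\begin{lem}\label{lem:privacy}
With the parameters \eqref{eq:params}, Algorithm~\ref{alg} is $\rho$-zCDP.
\end{lem}
\begin{proof}
Fix adjacent loss sequences that differ in block $k^*$. Fix a block $k$ and a common value of $x_k$, and use primes for the second sequence. Then $\|y_0-y_0'\|\le a_k$, where $a_{k^*}=4\eta$ and $a_k=0$ for $k\ne k^*$.

Let $p,p'$ be the two proximal maps used in block $k$. They are nonexpansive. Also $G_k-G_k'$ is $4$-Lipschitz, so strong convexity gives $\|p(y)-p'(y)\|\le4\gamma$. Therefore
\[
\|p(y)-p'(\hat y)\|\le\|y-\hat y\|+4\gamma\qquad\text{for all }y,\hat y.
\]

Let $b=a_k/n+4\gamma$. Alongside $y_i=p(y_{i-1})+\sigma z_i$, define $\hat y_0=y_0'$ and
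\[
\hat y_i=p'(\hat y_{i-1})+\sigma z_i+u_i,
\]
where $u_i$ is the vector $p(y_{i-1})-p'(\hat y_{i-1})$ clipped to norm $b$. By induction $\|y_i-\hat y_i\|\le a_k(1-i/n)$, so $\hat y_n=y_n$.

Put $e_i=\sigma z_i+u_i$. The shift $u_i$ is a function of $z_1,\dots,z_{i-1}$, and these can be recovered recursively from $e_1,\dots,e_{i-1}$. So, given its predecessors, $e_i$ is Gaussian with covariance $\sigma^2\Id$ and a mean of norm at most $b$. Moreover $\hat y_n$ is the same function of $(e_i)_i$ as $y_n'$ is of its own centered noise. By composition and post-processing, the two laws of $x_{k+1}$ given $x_k$ satisfy
\[
D_\alpha\le\frac{\alpha nb^2}{2\sigma^2}=\frac{\alpha\,(a_k+4\eta/\sqrt K)^2}{2n\sigma^2}.
\]
Finally, $\sum_k(a_k+4\eta/\sqrt K)^2=32\eta^2(1+1/\sqrt K)\le64\eta^2$. Composing over the blocks and using \eqref{eq:facts} bounds the divergence of $(x_k)_k$ by $\alpha\rho$. The plays are a post-processing of this sequence.
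\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Lemma~\ref{lem:privacy}. Fix the losses and a comparator $u\in\calX$, and let $\mu_k$ be the law of $x_k$. The functions $\ell_k$ and $G_k$ are deterministic, so Theorem~\ref{thm:potential} applies to every step.

\mypar{Step 1 (the potential pays for the losses)}
If block $k$ has $B_k$ rounds, then $\ell_k$ is $2B_k$-Lipschitz, and $\sum_kB_k^2\le BT$. Every $G_k$ is $2T$-Lipschitz. By \eqref{eq:facts}, $\sigma^2d\le64\eta^2Q/n\le64/T^2$. Since $1/\eta\le T$, this gives $\zeta\le16+64/T\le48$. There are $Kn$ replay steps, and $Kn\gamma/\eta=\sqrt K\le\sqrt T$. Summing Theorem~\ref{thm:potential} over all steps,
\begin{equation}\label{eq:telescope}
\E\sum_tf_t(w_t)\le\sum_k\E\,\ell_k(x_k)\le\Phi_{G_K}(\mu_{K+1})-\Phi_0(\mu_1)+2\eta BT+48\sqrt T.
\end{equation}

\mypar{Step 2 (the two endpoints)}
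Since $\mu_1$ is the point mass at $0$, the Gibbs variational principle gives
\[
\Phi_0(\mu_1)=\inf_{\nu\in\calP}\Big\{\frac{\E_\nu\|x\|^2}{2\eta}-\tau h(\nu)\Big\}=-\frac{\tau d}2\ln(2\pi\eta\tau).
\]
For the final potential use the comparator $\nu=N(u,\eta\tau T^{-2}\Id)$:
\[
\Phi_{G_K}(\mu_{K+1})\le F_{G_K}(\nu)\le G_K(u)+2\sqrt{\eta\tau d}+\frac1\eta+\frac{\tau d}{T^2}-\frac{\tau d}2\ln\frac{2\pi e\eta\tau}{T^2}.
\]
Using $2\sqrt{\eta\tau d}\le\eta+\tau d$ and $T\ge2$, we get
\[
\Phi_{G_K}(\mu_{K+1})-\Phi_0(\mu_1)\le G_K(u)+\frac1\eta+\eta+\tau d\ln(eT).
\]

\mypar{Step 3 (the parameters)}
We have $G_K(u)=\sum_tf_t(u)$. By \eqref{eq:facts}, $\tau d\ln(eT)=32\eta Q\sqrt K\le46\eta BT$. So \eqref{eq:telescope} bounds the regret by
\[
\frac1\eta+49\,\eta BT+48\sqrt T=50\sqrt{BT}+48\sqrt T.
\]
Since $BT\le T+(QT)^{2/3}$, the first claim follows. For the second, take $\rho=\eps^2/(8\ln(1/\delta))$.
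\end{proof}

\section{A Matching Lower Bound in High Dimension}\label{sec:lower}

We first describe the idea. Each block of rounds asks the learner to move along a new random direction. To do this privately, the learner must put noise in its plays, and over many blocks the plays must span many dimensions. The losses also penalize components in hidden subspaces, so the noise has to avoid these subspaces. We show that a private learner cannot publish many independent vectors that avoid them. The learner can trade the size of its noise against the number of dimensions it spans, so we use one penalty for each dyadic size.

Throughout this section $L=\lceil\log_2d\rceil$, $\eps\le1$ and $\delta\le\eps/d^2$. We take $d$ larger than an absolute constant, so that a factor of $L$ dominates any absolute constant. The theorem follows from the next proposition.

\begin{prop}\label{prop:lower}
Let $K,m$ be positive integers such that
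\begin{equation}\label{eq:cond}
K\le2d^{2/3}\qquad\text{and}\qquad\kappa:=\frac{\eps m}{\sqrt d}\le\frac1{K^{1/4}L^{10}}.
\end{equation}
Let $T=Km$ and $\theta=1/(2\sqrt K)$. Every $(\eps,\delta)$-DP learner on the unit ball has $\Reg_T\ge T\theta/L^2$.
\end{prop}

In Sections~\ref{sec:instance}--\ref{sec:contradiction} we assume that some learner has $\Reg_T<T\theta/L^2$ and derive a contradiction. We write $o=(w_1,\dots,w_T)$ for its output.

\subsection{The Hard Instance}\label{sec:instance}

\mypar{Scales}
Let $I\ge0$ be the least integer with $2^{-I}\le\theta/(L^3\kappa)$. For $1\le i\le I$ set
\[
r_i=\lceil L^64^i\theta^2d\rceil,\qquad\lambda_i=L^{17}4^i\kappa^2.
\]
If $I\ge1$, minimality gives $2\le2^I\le4L^3\kappa\sqrt K$. Together with \eqref{eq:cond}, this implies
\begin{equation}\label{eq:scales}
4^I\le d,\qquad r_i\le d,\qquad\lambda_i\le1,\qquad\lambda_iK/L^3\ge1.
\end{equation}
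In particular $I\le L$.

\mypar{Hidden variables}
Let $p=\lfloor d/(L^2+2)\rfloor$ and $q=p+K$, so that $d/q\le d/p\lesssim L^2$ and $K/q=o(1)$. Draw a uniformly random orthogonal matrix $O$. Use disjoint sets of its columns to span a subspace $W$ of dimension $q$, and subspaces $E_{i,j}$ of dimension $p$ for $1\le i\le I$ and $1\le j\le L$. Define
\[
\Sigma_i=4^{-L}\Big(\Id+\sum_{j=1}^L(4^j-1)P_{E_{i,j}}\Big).
\]
This matrix has eigenvalue $4^{j-L}$ on $E_{i,j}$, and eigenvalue $4^{-L}$ on the orthogonal complement of $E_{i,1},\dots,E_{i,L}$. Given $O$, draw $v_1,\dots,v_K$ independently from $N(0,P_W/q)$, and let $V$ be their span.

\mypar{Losses}
Split the rounds into $K$ blocks of length $m$. For a round $t$ in block $k$, draw independently
\begin{itemize}
\item a vector $g_t=v_k+\xi_t$, with $\xi_t\sim N(0,\Id/d)$;
\item for each $i\le I$, a matrix $A_{t,i}$ with $r_i$ i.i.d.\ rows from $N(0,\Sigma_i/d)$.
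\end{itemize}
Call $\omega_t=(g_t,A_{t,1},\dots,A_{t,I})$ the $t$-th \emph{record}, and let
\[
\varphi_t(x)=\big(\theta-\ip{g_t}x\big)_++\max_{i\le I}\|A_{t,i}x\|,
\]
where the maximum is $0$ if $I=0$. The learner receives $f_t=\varphi_t/6$ if $\|g_t\|\le3$ and all $\|A_{t,i}\|\le3$. Otherwise it receives $f_t=0$. These losses are convex and $1$-Lipschitz, and $o$ is $(\eps,\delta)$-DP as a function of the records.

We use the standard fact that, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$ \cite{DS01}. It shows that $f_t=\varphi_t/6$ except with probability $e^{-\Omega(q)}$.

\begin{lem}\label{lem:utility}
Let $X_k$ be the average of the plays in block $k$. Then
\[
\frac1K\sum_k\E\big(\theta-\ip{v_k}{X_k}\big)_+\le\frac\theta L,\qquad\frac1K\sum_k\E\|P_{E_{i,L}}X_k\|\lesssim\frac{2^{-i}}{L^4}\quad(1\le i\le I).
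\]
\end{lem}
\begin{proof}
Let $u=\theta\sum_kv_k$. Given $O$ its law is $N(0,P_W/(4q))$, so $\|u\|\le1$ except with probability $e^{-\Omega(q)}$. Take $u^*=u\,\mathbf 1\{\|u\|\le1\}$ as the comparator. The variable $\ip{g_t}u$ has mean $\theta$ and variance $O(1/q)$. Since $u^*\in W$, we also have $\E\|A_{t,i}u^*\|\le2^{-L}$. Hence $\E\varphi_t(u^*)\lesssim L/\sqrt d$.

By \eqref{eq:cond}, $\theta\gtrsim d^{-1/3}$. The assumed regret bound therefore gives
\[
\frac1T\sum_t\E\varphi_t(w_t)\le\frac{6\theta}{L^2}+O\Big(\frac L{\sqrt d}\Big)+e^{-\Omega(q)}\le\frac\theta L,
\]
where the exponential term accounts for rounds with $f_t\ne\varphi_t/6$, by Cauchy--Schwarz.

Given the hidden variables, $w_t$ is independent of $\omega_t$. By Jensen's inequality, $\E\varphi_t(w_t)\ge\E(\theta-\ip{v_k}{w_t})_+$. A standard Gaussian in $\R^r$ has expected norm at least $\sqrt{r/2}$, and $\Sigma_i\succeq P_{E_{i,L}}$. So also
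\[
\E\varphi_t(w_t)\ge\sqrt{r_i/(2d)}\;\E\|P_{E_{i,L}}w_t\|\gtrsim L^32^i\theta\;\E\|P_{E_{i,L}}w_t\|.
\]
Average over $t$ and use convexity within each block.
\end{proof}

\subsection{Three Consequences of Privacy}

The first lemma is the usual fingerprinting inequality.

\begin{lem}\label{lem:finger}
Suppose the records are independent given a random variable $H$, and the learner's randomness is independent of $H$ and the records. Let $\Gamma=\Gamma(H,\omega_t)$ be a vector with $\E[\Gamma\mid H]=0$ and $\mathrm{Cov}(\Gamma\mid H)\preceq s^2\Id$. Let $Y=Y(H,o)$ satisfy $\|Y\|\le b(H)$ for all outputs $o$. Then
\[
|\E\ip\Gamma Y|\le2\eps s\,\E\|Y\|+2\delta\,\E\big[b(H)\|\Gamma\|\big].
\]
\end{lem}
\begin{proof}
Let $o'$ be the output when $\omega_t$ is replaced by a conditionally independent copy, and let $Y'=Y(H,o')$. Fix $H$, the records and the copy. Then $\ip\Gamma{Y(H,\cdot)}$ is a function of the output that is bounded by $b(H)\|\Gamma\|$. Integrate the DP inequalities over the level sets of its positive and negative parts, and then remove the conditioning. This gives
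\[
|\E\ip\Gamma Y-\E\ip\Gamma{Y'}|\le(e^\eps-1)\,\E|\ip\Gamma{Y'}|+2\delta\,\E\big[b(H)\|\Gamma\|\big].
\]
Given $H$, the vector $Y'$ is independent of $\Gamma$ and has the law of $Y$. So $\E\ip\Gamma{Y'}=0$ and $\E|\ip\Gamma{Y'}|\le s\,\E\|Y\|$.
\end{proof}

The second lemma says that a short vector computed from the output cannot correlate much with $v_k$.

\begin{lem}\label{lem:signal}
Let $Y=y+Mv_k$, where the vector $y$ and the matrix $M$ are functions of $(O,o)$ with $\|y\|\le2$ and $\|M\|\le1$. Then
\[
\E\ip{v_k}Y\le\frac{\E\tr(P_WM)}q+O(L^2\kappa)\big(\E\|Y\|+d^{-3/2}\big).
\]
\end{lem}
\begin{proof}
Given $O$, the records and $o$, the density of $v_k$ on $W$ is proportional to
\[
\exp\Big(-\frac q2\|v\|^2-\frac d2\sum_{t\in\text{block }k}\|g_t-v\|^2\Big).
\]
Under this conditioning $y$ and $M$ are fixed. Integration by parts in $v$ gives
\[
q\,\E\ip{v_k}Y=\E\tr(P_WM)+d\sum_{t\in\text{block }k}\E\ip{P_W\xi_t}Y.
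\]
Apply Lemma~\ref{lem:finger} with $H=(O,v_1,\dots,v_K)$, $\Gamma=P_W\xi_t$, $s=1/\sqrt d$ and $b=2+\|v_k\|$. Each of the $m$ summands is at most $2\eps\,\E\|Y\|/\sqrt d+6\delta$. Now use $d/q\lesssim L^2$ and $\delta\le\eps/d^2$.
\end{proof}

For the third lemma, let $E_{i,0}$ be the orthogonal complement of $V$ in $W$. It has dimension $p$ almost surely. Define
\[
Z_i=W\oplus E_{i,1}\oplus\dots\oplus E_{i,L}=V\oplus E_{i,0}\oplus E_{i,1}\oplus\dots\oplus E_{i,L}.
\]
The lemma says that a matrix computed from the output has almost the same mass on consecutive subspaces in this list.

\begin{lem}\label{lem:rotation}
Let $M$ be a function of $(Z_i,o)$ with $0\preceq M\preceq\Id$ and rank at most $K$. Let $D=\E\tr M+1/d$. Then for $0\le j<L$,
\[
\big|\E\tr(P_{E_{i,j+1}}M)-\E\tr(P_{E_{i,j}}M)\big|\lesssim\frac{\eps T\sqrt{r_iD}}p.
\]
\end{lem}
\begin{proof}
Choose uniformly random orthonormal bases $U_0,\dots,U_L\in\R^{d\times p}$ of $E_{i,0},\dots,E_{i,L}$. Condition on $v_1,\dots,v_K$, on $Z_i$, and on all $E_{i',j'}$ with $i'\ne i$ and $j'\ge1$. By rotation invariance of the construction, $(U_0,\dots,U_L)$ is then a uniformly random orthonormal basis of the complement of $V$ in $Z_i$. The law of the records depends on this basis only through $\Sigma_i$. Given the records, $M$ is independent of the basis.

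Fix a column $u$ of $U_j$ and a column $u'$ of $U_{j+1}$. Rotate them by an angle $\phi$, to $u\cos\phi+u'\sin\phi$ and $u'\cos\phi-u\sin\phi$. This preserves the law of the basis. So $\E[u^\top Mu']$ does not change if we rotate the basis and draw the records from the rotated model. We differentiate this identity at $\phi=0$, which is justified because $M$ is bounded and the densities are Gaussian.

For fixed $M$, the derivative of $u^\top Mu'$ is $u'^\top Mu'-u^\top Mu$. For a row $a$ of $A_{t,i}$, define
\[
z(a)=2^{L-j}\sqrt d\,\ip au,\qquad z'(a)=2^{L-j-1}\sqrt d\,\ip a{u'}.
\]
These are independent standard Gaussians. The part of the log-density of $a$ that depends on $\phi$ is $-(z(a)^2+z'(a)^2)/2$, and its derivative is $-\frac32z(a)z'(a)$. Therefore
\[
\E\big[u'^\top Mu'-u^\top Mu\big]=\frac32\sum_t\E\Big[u^\top Mu'\sum_{\text{rows }a\text{ of }A_{t,i}}z(a)z'(a)\Big].
\]
Summing over all $p^2$ pairs $(u,u')$ gives
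\[
p\,\big(\E\tr(P_{E_{i,j+1}}M)-\E\tr(P_{E_{i,j}}M)\big)=\frac32\sum_t\E\ip{\Gamma_t}{U_j^\top MU_{j+1}}.
\]
Here $\Gamma_t\in\R^{p\times p}$ is a sum of $r_i$ outer products of independent standard Gaussian vectors.

Let $H$ consist of all the hidden variables and the bases. Then $\Gamma_t$ is a function of $(H,\omega_t)$. Given $H$, its entries are centered and uncorrelated, with variance $r_i$. Also $\|U_j^\top MU_{j+1}\|_F^2\le\tr M\le K$. By Lemma~\ref{lem:finger}, each summand has absolute value at most
\[
2\eps\sqrt{r_i\,\E\tr M}+2\delta p\sqrt{Kr_i}\lesssim\eps\sqrt{r_iD}.\qedhere
\]
\end{proof}

\subsection{The Plays Are Nearly Low-Dimensional}

Fix a scale $1\le i\le I$. Write $a=2^{-i}$, $\lambda=\lambda_i$ and $\bar X_k=P_{Z_i}X_k$. Starting from $N_0=\Id$, define
\[
s_k=\bar X_k^\top N_{k-1}^{-1}\bar X_k,\qquad N_k=N_{k-1}+\frac{\lambda\,\bar X_k\bar X_k^\top}{\max\{a^2,s_k\}}.
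\]
Call block $k$ \emph{new at scale $i$} if $s_k>a^2$. Let $\calS_{i,k}$ be the image under $P_W$ of the span of the eigenvectors of $N_{k-1}$ with eigenvalue above $2$. This subspace is determined by $O$ and the plays before block $k$.

\begin{lem}\label{lem:lowdim}
The following hold at every scale $1\le i\le I$.
\begin{enumerate}
\item[(a)] If block $k$ is not new at scale $i$, then $\dist(P_WX_k,\calS_{i,k})\le\sqrt2\cdot2^{-i}$.
\item[(b)] For every $k$, $\E\dim\calS_{i,k}\lesssim L^{14}4^i\kappa^2K$.
\item[(c)] The expected number of blocks that are new at scale $i$ is $\lesssim K/L^2$.
\end{enumerate}
\end{lem}
\begin{proof}
The component of $\bar X_k$ along the eigenvectors of $N_{k-1}$ with eigenvalue at most $2$ has squared norm at most $2s_k$. Applying $P_W$ proves (a).

For the other parts, let $M=\Id-N_K^{-1}$. It is a function of $(Z_i,o)$, satisfies $0\preceq M\preceq\Id$, has rank at most $K$, and has range in $Z_i$. Let $D=\E\tr M+1/d$. We claim that
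\begin{equation}\label{eq:D}
D\lesssim\lambda K/L^3.
\end{equation}
We bound the mass of $M$ on each part of $Z_i$ in turn.

\mypar{Step 1 (the most penalized subspace)}
We have $M=(N_K-\Id)N_K^{-1}$. Since $N_K\succeq N_{k-1}\succeq\Id$, we also have $\|N_K^{-1}\bar X_k\|^2\le\bar X_k^\top N_K^{-1}\bar X_k\le s_k$. Hence
\[
\tr(P_{E_{i,L}}M)=\lambda\sum_k\frac{\ip{P_{E_{i,L}}\bar X_k}{N_K^{-1}\bar X_k}}{\max\{a^2,s_k\}}\le\frac\lambda a\sum_k\|P_{E_{i,L}}X_k\|.
\]
By Lemma~\ref{lem:utility}, the expectation is $\lesssim\lambda K/L^4$.

\mypar{Step 2 (the other subspaces $E_{i,j}$)}
Step 1 and repeated use of Lemma~\ref{lem:rotation} give
\[
\sum_{j=0}^L\E\tr(P_{E_{i,j}}M)\lesssim\frac{\lambda K}{L^3}+\frac{L^2\eps T\sqrt{r_iD}}p.
\]

\mypar{Step 3 (the subspace $V$)}
Let $S=\sum_k\E[v_k^\top Mv_k]$. Since $\|Mv_k\|^2\le v_k^\top Mv_k$, we have $\sum_k\E\|Mv_k\|\le\sqrt{KS}$. Summing Lemma~\ref{lem:signal} with $y=0$ over $k$ gives
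\[
S\le KD/q+O(L^2\kappa)\big(\sqrt{KS}+Kd^{-3/2}\big).
\]
By the AM--GM inequality, $S\lesssim KD/q+L^4\kappa^2K+1/d$. The matrix with columns $v_1,\dots,v_K$ has least singular value at least $1/2$, except with probability $e^{-\Omega(q)}$. When it does, $P_V\preceq4\sum_kv_kv_k^\top$. So
\[
\E\tr(P_VM)\lesssim KD/q+L^4\kappa^2K+1/d.
\]

\mypar{Step 4 (combining the bounds)}
Add Steps 2 and 3. The term $KD/q$ can be absorbed into the left side because $K/q=o(1)$. The term with $\sqrt D$ can be absorbed by AM--GM. This leaves
\[
D\lesssim\frac1d+L^4\kappa^2K+\frac{\lambda K}{L^3}+\frac{L^4\eps^2T^2r_i}{p^2}.
\]
We have $\eps^2T^2=K^2\kappa^2d$, $r_i\lesssim L^64^id/K$ and $p^2\gtrsim d^2/L^4$. So the last term is $\lesssim L^{14}4^i\kappa^2K=\lambda K/L^3$. The first two terms are also at most $\lambda K/L^3$, by \eqref{eq:scales} and the definition of $\lambda$. This proves \eqref{eq:D}.

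Part (b) follows because $\dim\calS_{i,k}\le2\tr(\Id-N_{k-1}^{-1})\le2\tr M$.

For (c), the matrix determinant lemma gives $\det N_k/\det N_{k-1}=1+\lambda\min\{s_k/a^2,1\}$. As $\lambda\le1$, each new block adds at least $\lambda/2$ to $\ln\det N_K$. The eigenvalues of $N_K$ lie in $[1,1+d^2]$ by \eqref{eq:scales}, and $\ln x\le(1+\ln x)(1-1/x)$ for $x\ge1$. So $\ln\det N_K\lesssim L\tr M$. The expected number of new blocks is therefore $\lesssim LD/\lambda\lesssim K/L^2$.
\end{proof}

\subsection{Completing the Proof}\label{sec:contradiction}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\chi_k$ be the indicator that block $k$ is not new at any scale. By Lemma~\ref{lem:lowdim}(c) and $I\le L$,
\begin{equation}\label{eq:old}
\frac1K\sum_k\E\chi_k\ge1-O(1/L).
\end{equation}
We show that such blocks make little progress along $v_k$. Fix $k$ and let $\calS_{0,k}=\{0\}$. For $0\le i\le I$, let $b_i$ be the point of $\calS_{i,k}$ nearest to $P_WX_k$. For $i\ge1$, let $R_i$ be the projector onto $\calS_{i,k}+\calS_{i-1,k}$.

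If $\chi_k=1$, then $\|P_WX_k-b_i\|\le\sqrt2\cdot2^{-i}$ for all $0\le i\le I$, by Lemma~\ref{lem:lowdim}(a) and $\|X_k\|\le1$. So $\|b_i-b_{i-1}\|\le5\cdot2^{-i}$. Since $v_k\in W$, telescoping gives
\begin{equation}\label{eq:chain}
\chi_k\ip{v_k}{X_k}\le\sum_{i=1}^I5\cdot2^{-i}\|R_iv_k\|+\ip{v_k}y,\qquad\text{where }y=\chi_k(P_WX_k-b_I).
\end{equation}

The learner is online, so $R_i$ is independent of $v_k$ given $O$. Hence $\E\|R_iv_k\|^2=\E\,\mathrm{rank}(R_i)/q$. By Lemma~\ref{lem:lowdim}(b), $\E\|R_iv_k\|\lesssim2^iL^8\kappa\sqrt{K/d}$. Using \eqref{eq:cond}, the sum in \eqref{eq:chain} has expectation
\[
\lesssim L^9\kappa\sqrt{K/d}\le\frac{2\theta K^{3/4}}{L\sqrt d}\lesssim\frac\theta L.
\]
The vector $y$ is a function of $(O,o)$, and $\|y\|\le\sqrt2\cdot2^{-I}$. By Lemma~\ref{lem:signal} with $M=0$ and the choice of $I$,
\[
\E\ip{v_k}y\lesssim L^2\kappa\,(2^{-I}+d^{-3/2})\lesssim\frac\theta L.
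\]

Finally, $\theta\chi_k\le(\theta-\ip{v_k}{X_k})_++\chi_k\ip{v_k}{X_k}$. Taking expectations, averaging over $k$ and using Lemma~\ref{lem:utility} gives $\frac1K\sum_k\E\chi_k\lesssim1/L$. For large $d$ this contradicts \eqref{eq:old}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given an arbitrary horizon $T$, set
\[
T'=\min\Big\{T,\frac d{\eps L^{10}}\Big\},\qquad K=\Big\lceil\big(\eps T'L^{10}/\sqrt d\big)^{4/3}\Big\rceil,\qquad m=\lfloor T'/K\rfloor.
\]
These satisfy \eqref{eq:cond}. We check that $m\ge1$. This is clear if $K=1$. Otherwise $K\le2(\eps T'L^{10}/\sqrt d)^{4/3}$, which gives $T'/K\ge\sqrt d/(2\eps K^{1/4}L^{10})\ge1$ for large $d$.

Apply Proposition~\ref{prop:lower} to the first $Km$ rounds, and use zero losses afterwards. Since $Km\ge T'/2$,
\[
\Reg_T\ge\frac{T'}{4L^2\sqrt K}\gtrsim\frac1{L^2}\min\Big\{T',\ \frac{(dT'/\eps^2)^{1/3}}{L^{20/3}}\Big\}.
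\]
Substituting the two possible values of $T'$ proves the theorem.
\end{proof}

\section{Discussion, Future Directions, and Conclusion}

For $d\ge\eps T$, we have determined the minimax regret of private OCO against an oblivious adversary up to logarithmic factors. By Proposition~\ref{prop:ftrl}, no choice of encoder matrix lets DP-FTRL attain it. \Replay{} attains it by letting the past losses decide which noise to cancel. Several questions remain.

First, the range $\eps^2\sqrt T\ll d\ll\eps T$ is open. There we bound the cost of privacy by $\tilde O((dT/\eps^2)^{1/3})$ from above and by $\tilde\Omega(d^{2/3}/\eps)$ from below. We do not know whether it must grow polynomially with $T$ once $T$ exceeds $d/\eps$.

Second, \Replay{} is much more expensive than DP-FTRL. It stores the past losses and, with our unoptimized parameters, solves up to $T^3$ proximal problems. Replaying a random minibatch in each step would be cheaper. It would be interesting to know how far amplification by sampling can reduce the running time and memory at the same regret.

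Third, DP-FTRL has two robustness properties that we do not obtain. Its regret bound holds against adaptive adversaries, and its privacy does not depend on convexity \cite{Kairouz21}. Our privacy proof uses the nonexpansiveness of proximal maps. A version of replay that is private for arbitrary clipped gradients would make loss-dependent noise cancellation available in the training problems where matrix mechanisms are used today.

\end{document}
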